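# Exact Equal Service and Differentiated Service Times for Peer-to-Peer File Sharing with Arbitrary Initial Data in the Send/Receive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pieces of a file are spread arbitrarily over a fully connected Peer-to-Peer (P2P) system, and a chosen set of peers must obtain the file as early as possible. We solve this problem exactly in the send/receive model, where each peer uploads at most one piece and downloads at most one piece per round, and sources of any integer bandwidth only upload. The minimum last finish time is the maximum of $|P|-1+\lceil\log_2(1+y(P)/h(P))\rceil$ over nonempty sets $P$ of pieces. Here $y(P)\ge1$ is the number of chosen peers that hold no piece of $P$, and $h(P)$ is the upload bandwidth of the nodes that hold at least one. The formula extends to linearly coded initial data. An optimal schedule can be found in polynomial time, and linear network coding cannot improve on it. The sets of peers that can finish by a given deadline form a matroid. If peers without upload bandwidth are allowed, optimal forwarding becomes NP-hard.

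## 1 Introduction

A P2P swarm is empty only at the moment it is created. After that its peers hold unequal and overlapping parts of the file. A scheduler that wants to favor some of them must know how soon they can finish from the state the swarm is actually in.

For peers with equal bandwidth, the classical exact results start from a single source and empty peers. Cockayne and Thomason [2] and Farley [3] treat nodes that cannot send and receive in the same round. When nodes can do both, $K$ pieces reach $L$ peers in $K+\lfloor\log_2L\rfloor$ rounds, as shown by Kwon and Chwa [4], Bar-Noy et al. [5] and Mundinger et al. [6]. Less is known about other starting states. Chan et al. [7] pose the scheduling problem for arbitrary holdings, give a lower bound, and compare heuristics by simulation. Khuller et al. [8] come within an additive constant of the optimum in the model of [2][3] when each piece has one initial holder. With arbitrary holders and arbitrary destinations for each piece, the problem is known as data migration. It is NP-hard and has constant-factor approximations [9].

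For unequal bandwidth, most exact results assume an infinitely divisible file. Kumar and Ross [10] find the minimum time to serve a priority set. The *Multiplicity Theorem* of Mehyar et al. [11] tells how many peers can finish while the source uploads one copy. Zhang et al. [1] bring initial data into both problems. They require each piece held by peers to be unique to one peer or common to all, with unique data proportional to bandwidth. Yang [12] has recently characterized fluid redistribution from arbitrary holders under link capacities. Fluid models do not count the rounds needed to replicate scarce pieces.

This paper takes up the two questions of [1], namely how soon a priority set can finish and how many peers can finish by a given time. We put no condition on the initial data, and the pieces are indivisible. Each peer uploads at most one piece and downloads at most one piece per round. Sources have any integer bandwidth and do not download. For every priority set $R$ that has not yet finished, we prove that the minimum last finish time is

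$$T_R=\max_{P\ne\emptyset,\ y(P)\ge1}\left\{|P|-1+\left\lceil\log_2\Big(1+\frac{y(P)}{h(P)}\Big)\right\rceil\right\}.\tag{1}$$

Here $P$ is a set of pieces, $y(P)$ counts the peers of $R$ that hold none of them, and $h(P)$ is the total bandwidth of the nodes that hold at least one. Each term is an easy lower bound. The point is that these exponentially many bottlenecks, which compete for the same uploads, can all be cleared together. To our knowledge the optimum was unknown even when $R$ contains all peers.

Theorem 2 proves more than (1). It allows linearly coded initial data, and gives one forwarding schedule that is optimal at every intermediate level of progress, even against linear network coding. On other topologies coding can shorten the completion time [13]. Theorem 1 shows that for equal service among an even number of peers, exchanges within pairs suffice. Theorem 3 is a multiplicity theorem for arbitrary data, and Theorem 4 gives polynomial algorithms.

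Our bandwidth assumptions differ from those of [1], which allows unequal uploads and unlimited downloads, so our results do not contain its fluid formulas. Some restriction is needed: Theorem 4 also shows that optimal forwarding is NP-hard once peer uploads may be 0 or 1.

Section 2 gives the model and the lower bound. Section 3 constructs optimal schedules, Section 4 works out an example, and Section 5 concludes.

## 2 Preliminary

### 2.1 Assumptions and Metrics

The node set $V$ consists of peers and sources, and is fully connected.

- The file has $K$ pieces, identified with the standard basis of $\mathbb F^K$ for a finite field $\mathbb F$. A *packet* is a vector of $\mathbb F^K$. Each node $v$ starts with an arbitrary list of packets, and $X_v$ denotes the span of the packets it holds. We assume only that $\sum_vX_v=\mathbb F^K$.
- In each round, a peer uploads at most one packet to one other peer and downloads at most one packet. Its bandwidth is $c_v=1$.
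- A source $v$ uploads at most $c_v$ packets per round, where $c_v$ is a positive integer, and never downloads. Sources may be incomplete or absent.
- In a *forwarding* schedule, a node sends only packets that it holds at the start of the round. In a *coded* schedule, it may send any vector in their span.

Fix a set $R$ of $L\ge1$ peers. The other peers may help in any way. *Equal service* is the case where $R$ contains all peers, and *differentiated service* is the general case. We use two metrics.

- *Finish times.* For $1\le j\le K$, $T_R(j)$ is the least number of rounds in which a coded schedule can achieve $\dim X_v\ge j$ for all $v\in R$. The minimum last finish time is $T_R=T_R(K)$.
- *Multiplicity.* $M(s)$ is the largest size of a set $R$ with $T_R\le s$. We put $T_\emptyset=0$.

### 2.2 Fundamental Results in Previous Work

We use a theorem of Frank and Jordán [14]; see also [15, Theorem 12]. Let $q$ assign a nonnegative integer to each pair $(A,B)$ of nonempty subsets of $V$. Suppose that

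$$q(A,B)+q(A',B')\le q(A\cap A',B\cup B')+q(A\cup A',B\cap B')\tag{2}$$

whenever both terms on the left are positive, $A\cap A'\ne\emptyset$ and $B\cap B'\ne\emptyset$. A multiset of arcs $(u,v)\in V\times V$, with loops allowed, *covers* $q$ if for each pair at least $q(A,B)$ arcs have $u\in A$ and $v\in B$. A family of pairs is *independent* if any two members have disjoint first components or disjoint second components.

*Covering Theorem* [14]: The minimum number of arcs covering $q$ equals the maximum total $q$-value of an independent family.

The algorithms also use the fact that linear programming and submodular function minimization take polynomial time [16].

### 2.3 A Lower Bound

For $B\subseteq V$, let $r(B)$ be the dimension of the sum of the initial spaces of $B$, and let $c(B)=\sum_{v\in B}c_v$. Define

$$\tau(j)=\max_{B\cap R\ne\emptyset,\ r(B)<j}\left\{j-r(B)-1+\left\lceil\log_2\Big(1+\frac{|B\cap R|}{c(V\setminus B)}\Big)\right\rceil\right\},\tag{3}$$

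with $\tau(j)=0$ if no set $B$ qualifies. The denominator is positive because $r(B)<K$.

For uncoded data, $\tau(K)$ is the right side of (1). Indeed, passing from $B$ to the set of pieces that no node of $B$ holds does not decrease the value. Neither does passing from $P$ to the set of nodes that hold no piece of $P$.

**Lemma 1**: $T_R(j)\ge\tau(j)$.

*Proof:* Fix $B$ as in (3), and let $Z$ be the sum of its initial spaces. Call a node informed if it is outside $B$ or holds a packet outside $Z$. A newly informed node is a peer, and it uses one upload of an informed node. So the total bandwidth of the informed nodes at most doubles in each round. After $s$ rounds, at most $c(V\setminus B)(2^s-1)$ nodes of $B$ are informed.

Take $s$ to be the rounded logarithm in (3) minus one. After round $s$ some peer of $B\cap R$ is uninformed, so its dimension is at most $r(B)$. It needs at least $j-r(B)$ more rounds. ∎

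## 3 Equal service and differentiated service with arbitrary initial data

We first replace each source $v$ by $c_v$ copies of bandwidth 1 with the same packets. This leaves (3) unchanged: if $B$ contains one copy, adding the others preserves $r(B)$ and $B\cap R$ and cannot increase the denominator. From now on all $N=|V|$ nodes have bandwidth 1. In the schedules we construct, only peers of $R$ download.

### 3.1 Data Distribution

Consider the state after $s$ rounds. For a proper subspace $Z$ of $\mathbb F^K$, define

$$H(Z)=\{v\in V:X_v\not\subseteq Z\},\qquad Y(Z)=R\setminus H(Z),$$

$$h(Z)=|H(Z)|,\quad y(Z)=|Y(Z)|,\quad n(Z)=|H(Z)\cup R|=h(Z)+y(Z).$$

The set $H(Z)$ is nonempty, and

$$H(Z\cap Z')=H(Z)\cup H(Z'),\qquad Y(Z\cap Z')=Y(Z)\cap Y(Z').\tag{4}$$

Call a proper subspace $Z$ *active* if $Y(Z)\ne\emptyset$. The number of rounds we allow for giving every peer of $Y(Z)$ a packet outside $Z$ is

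$$t(Z)=\tau(\dim Z+1)-s.$$

If $Z$ is active, some singleton qualifies in (3) for $j=\dim Z+1$. A set that qualifies for $j$ also qualifies for $j+1$, with a value larger by one. Hence

$$t(Z')-t(Z)\ge\dim Z'-\dim Z\quad\text{for active }Z\subseteq Z'.\tag{5}$$

*Doubling condition:* $n(Z)\le2^{t(Z)}h(Z)$ for every active $Z$.

Every initial distribution satisfies this condition, as one sees by taking $B=V\setminus H(Z)$ and $j=\dim Z+1$ in (3).

The condition forces $t(Z)\ge1$ for active $Z$, because $n(Z)>h(Z)$. Applied to $Z=X_v$ for an unfinished $v\in R$, this gives $\tau(\dim X_v+1)>s$. Since $\tau$ is nondecreasing, all peers of $R$ have dimension at least $j$ once $s\ge\tau(j)$. **It therefore suffices to preserve the doubling condition for one round.**

Assume that the condition holds now. Downloads by peers of $R$ do not change $n(Z)$ and create no new active subspace. So the next round must bring $h(Z)$ to at least $f(Z)$ for each active $Z$, where

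$$f(Z)=\left\lceil\frac{n(Z)}{2^{t(Z)-1}}\right\rceil.$$

Put $p(Z)=f(Z)-h(Z)$, and call an active $Z$ *short* if $p(Z)>0$.

**Lemma 2**: Let $Z$ and $Z'$ be active.

a) $p(Z)\le h(Z)$ and $p(Z)\le2^{1-t(Z)}y(Z)$.

b) If $Z$ and $Z'$ are incomparable under inclusion and $Z\cap Z'$ is active, then $f(Z\cap Z')\ge f(Z)+f(Z')-1$. The same holds with $f$ replaced by $a(Z)=\lceil n(Z)/2^{t(Z)}\rceil$.

c) If $Z$ is short, then $Z=\sum_{v\notin H(Z)}X_v$.

*Proof:* a) The doubling condition gives $f\le2h$. With $k=2^{t-1}$, we have $f\le(h+y+k-1)/k\le h+y/k$, since $h+k-1\le hk$.

b) Put $W=Z\cap Z'$ and $x=n(W)/2^{t(W)-1}$. By (4) and (5), both $f(Z)$ and $f(Z')$ are at most $\lceil x/2\rceil$. Also $2\lceil x/2\rceil-1\le\lceil x\rceil=f(W)$. For $a$, halve $x$.

c) Let $W\subseteq Z$ be the stated sum. Then $H(W)=H(Z)$, so $W$ is active. If $W\ne Z$, then (5) gives $f(Z)\le\lceil n(W)/2^{t(W)}\rceil\le h(W)=h(Z)$, so $Z$ is not short. ∎

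We now separate the choice of connections from the choice of packets. Let $\sigma$ be a permutation of $V$, where $\sigma(v)$ is the node assigned to upload to $v$. Call $\sigma$ *good* if

$$|\{v\in Y(Z):\sigma(v)\in H(Z)\}|\ge p(Z)\quad\text{for every active }Z.\tag{6}$$

One connection may be counted in (6) for many subspaces, although it carries only one packet. The next lemma shows that one packet is enough. Its deletion argument is modeled on Rado's proof of Hall's theorem [17].

**Lemma 3**: If $\sigma$ is good, then $\sigma(v)$ can forward at most one packet to $v$, for each $v\in R$, so that the doubling condition holds after the round.

*Proof:* Tentatively give each $v\in R$ all the packets of $\sigma(v)$. Write $H'$ and $h'$ for the tentative state. All other notation refers to the start of the round. By (6),

$$h'(Z)\ge f(Z)\quad\text{for every active }Z.\tag{7}$$

We reduce the transfers one at a time while keeping (7). Take an unprocessed $v\in R$ and put $u=\sigma(v)$. Call $Z$ *critical* if $v\in Y(Z)$, $u\in H(Z)$ and $h'(Z)=f(Z)$. In that case $u$ and $v$ are distinct members of $H'(Z)$.

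Suppose two critical subspaces $Z,Z'$ were incomparable. Their intersection contains $X_v$ and so is active. By (4) and Lemma 2b,

$$h'(Z\cap Z')\le f(Z)+f(Z')-2<f(Z\cap Z'),$$

which contradicts (7).

So the critical subspaces form a chain. Node $u$ holds a packet outside the largest of them, and this packet is outside all of them. Let $u$ send only this packet, or nothing if there is no critical subspace. Then $v$ can leave $H'(Z)$ only if $v\in Y(Z)$, $u\in H(Z)$ and $Z$ is not critical. For such $Z$, inequality (7) was strict, so it still holds. ∎

It remains to find a good permutation in every state that satisfies the doubling condition.

### 3.2 Equal Service

Let $R=V$, so that a seed is simply a peer with the whole file, and let $N$ be even. (Odd $N$ is covered by Section 3.3.) Here a direct argument in the style of Lovász's splitting-off method [18] gives a permutation of a special form.

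**Lemma 4**: If $R=V$ and $N$ is even, then $V$ can be split into pairs so that mapping each peer to its partner is a good permutation.

*Proof:* For active $Z$ we have $a(Z)\le h(Z)$, $a(Z)\le N/2$ and $f(Z)\le2a(Z)$. It suffices that at least $a(Z)$ pairs meet $H(Z)$, since these pairs then contain at least $f(Z)-h(Z)$ peers of $Y(Z)$.

We form the pairs one at a time. Let $U$ be the set of the $2m$ unpaired peers, and let $\pi(Z)$ count the pairs already formed that meet $H(Z)$. For every active $Z$ we maintain

$$\alpha(Z):=\pi(Z)+|U\cap H(Z)|\ge a(Z),\qquad\beta(Z):=\pi(Z)+m\ge a(Z).$$

Both hold at the start. A new pair lowers $\alpha(Z)$ by one if it lies inside $H(Z)$, lowers $\beta(Z)$ by one if it lies outside $H(Z)$, and changes nothing otherwise.

Call $U\cap H(Z)$ an *$\alpha$-barrier* if $\alpha(Z)=a(Z)$. Call $U\setminus H(Z)$ a *$\beta$-barrier* if $\beta(Z)=a(Z)$. We need a pair that is contained in no barrier. Comparing $\alpha(Z)$ with $\beta(Z)$ shows that every barrier has at most $m$ elements. This settles the case $m=1$. For $m\ge2$, fix $v\in U$ and consider the barriers containing $v$.

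1) The union of two such $\alpha$-barriers is an $\alpha$-barrier. This is clear if their subspaces $Z,Z'$ are comparable. Otherwise, the union has at most $2m-1$ elements, so $Z\cap Z'$ is active. By Lemma 2b,
$$\alpha(Z\cap Z')\le\alpha(Z)+\alpha(Z')-1\le a(Z\cap Z').$$

2) Two such $\beta$-barriers are nested. Here $Z\cap Z'$ contains $X_v$ and is active. If $Z$ and $Z'$ were incomparable, Lemma 2b would give the contradiction
$$\beta(Z\cap Z')\le\beta(Z)+\beta(Z')-m<a(Z\cap Z').$$

Thus all barriers containing $v$ lie in the union of at most two of them, which has at most $2m-1$ elements. Pair $v$ with another peer of $U$ outside this union. When $U$ is empty, $\pi(Z)\ge a(Z)$. ∎

Lemmas 1, 3 and 4 give the following theorem. The case of one seed and empty peers is due to Bar-Noy et al. [5].

**Theorem 1**: Suppose $V=R$ consists of an even number of peers, with arbitrary initial data. Then $T_R(j)=\tau(j)$ for all $j$. All these times are attained by one forwarding schedule in which each round splits the peers into pairs and packets travel only within pairs.

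### 3.3 Differentiated Service

Now let $R$ be any nonempty set of peers.

**Lemma 5**: A good permutation exists.

*Proof:* We may assume that some subspace is short. Define

$$q(H(Z),Y(Z))=p(Z)\ \text{ for short }Z,\qquad q(\{v\},V)=q(V,\{v\})=1\ \text{ for }v\in V,$$

and let $q$ be zero elsewhere. The last two kinds of pairs are the standard device for prescribing degrees [14][15]. The definition is consistent, because $H(Z)$ determines a short $Z$ by Lemma 2c, and neither $H(Z)$ nor $Y(Z)$ equals $V$.

1) *The function $q$ satisfies (2).*

If $A\subseteq A'$ and $B\supseteq B'$, or vice versa, then (2) is an identity. This covers every required case that involves $(\{v\},V)$, $(V,\{v\})$, or two comparable short subspaces.

The remaining case has incomparable short $Z,Z'$ whose $H$-sets intersect and whose $Y$-sets intersect. Then $Z\cap Z'$ is active and $h(Z\cap Z')\le h(Z)+h(Z')-1$. Lemma 2b gives $p(Z\cap Z')\ge p(Z)+p(Z')$. So $Z\cap Z'$ is short, and (2) follows from (4).

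2) *If the pairs of a family $\mathcal I$ of short subspaces are independent, then*

$$\sum_{Z\in\mathcal I}p(Z)\le\Big|\bigcup_{Z\in\mathcal I}Y(Z)\Big|\quad\text{and}\quad\sum_{Z\in\mathcal I}p(Z)\le\Big|\bigcup_{Z\in\mathcal I}H(Z)\Big|.\tag{8}$$

Fix $v\in\bigcup Y(Z)$, and let $Z_1,\dots,Z_m$ be the members of $\mathcal I$ with $v\in Y(Z_i)$. By independence, their $H$-sets are pairwise disjoint. These sets are nonempty, so by (4)

$$Z_1\supsetneq Z_1\cap Z_2\supsetneq\dots\supsetneq Z_1\cap\dots\cap Z_m.$$

All these subspaces contain $X_v$ and are active. The last has $t\ge1$, so (5) gives $t(Z_1)\ge m$. By symmetry $t(Z_i)\ge m$ for each $i$, and therefore

$$\sum_{i=1}^m2^{1-t(Z_i)}\le m2^{1-m}\le1.$$

Summing over $v$ and using $p\le2^{1-t}y$ proves the first inequality of (8).

If all the $H$-sets of $\mathcal I$ are pairwise disjoint, the second inequality follows from $p\le h$. Otherwise two members have disjoint $Y$-sets. Their $H$-sets then cover $R$, and the second inequality follows from the first.

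3) *Every independent family has total value at most $N$.*

Discard its members of value zero, and let $\mathcal I$ be the family of its short subspaces. It cannot contain both a pair $(\{u\},V)$ and a pair $(V,\{v\})$. Each pair of the first kind has $u\notin\bigcup H(Z)$, and each pair of the second kind has $v\notin\bigcup Y(Z)$. In either case (8) bounds the total by $N$.

By the Covering Theorem, at most $N$ arcs cover $q$. Every node must be the tail of an arc and the head of an arc, so it is each exactly once. Let $\sigma(v)$ be the tail of the arc with head $v$. Then $\sigma$ is a permutation satisfying (6). ∎

Applying Lemmas 5 and 3 in every round preserves the doubling condition. With Lemma 1, this proves the main result.

**Theorem 2**: In the model of Section 2.1, for arbitrary initial data and any nonempty set $R$ of peers,

$$T_R(j)=\tau(j)\qquad(1\le j\le K).$$

A single forwarding schedule, in which only peers of $R$ download, attains all $K$ values. In particular, (1) holds for uncoded data.

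Thus neither recoding nor relaying through peers outside $R$ can save a round. If the largest deficit $K-\dim X_v$ in $R$ is initially $\Delta\ge1$, then (3) gives $\Delta\le T_R\le\Delta+\lfloor\log_2L\rfloor$. The classical single-source problem is therefore the worst case.

We turn to the choice of $R$. For an integer deadline $s\ge0$, call a set $R$ of peers *admissible* if $T_R\le s$.

**Theorem 3** (*Multiplicity Theorem for arbitrary initial data*): In the model of Section 2.1, the admissible sets are the independent sets of a matroid. Hence, if we scan the peers in any order and keep each one that leaves the kept set admissible, we obtain exactly $M(s)$ peers. Scanning in decreasing order of nonnegative weights gives an admissible set of maximum weight.

*Proof:* Subsets of admissible sets are admissible. We must show that, within any set $U$ of peers, every maximal admissible subset $R$ has maximum size. All notation refers to the initial state. A peer with $\dim X_v<K-s$ belongs to no admissible set, so we may assume that $U$ contains no such peer.

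For a proper subspace $Z$, put $U(Z)=U\setminus H(Z)$ and $e(Z)=s+1-K+\dim Z$. We consider only subspaces with $U(Z)\ne\emptyset$, and these have $e(Z)\ge1$. By Theorem 2, a set $R'\subseteq U$ is admissible if and only if

$$|R'\cap U(Z)|\le(2^{e(Z)}-1)h(Z)\quad\text{for all such }Z.\tag{9}$$

To pass between (3) and (9), take $B=V\setminus H(Z)$ in one direction and $Z=\sum_{v\in B}X_v$ in the other.

For $R'=R$, inequality (9) reads $n(Z)\le2^{e(Z)}h(Z)$. Call $Z$ *tight* if equality holds. By maximality, each peer of $U\setminus R$ lies in $U(Z)$ for some tight $Z$. Choose a minimal family $\mathcal Z$ of tight subspaces whose sets $U(Z)$ cover $U\setminus R$.

We claim that these sets are pairwise disjoint. Suppose $U(Z)$ meets $U(Z')$ for distinct $Z,Z'\in\mathcal Z$. By minimality $Z$ and $Z'$ are incomparable. Their intersection $W$ has $U(W)\ne\emptyset$ and $e(W)<\min\{e(Z),e(Z')\}$. Hence

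$$h(Z)+h(Z')\ge h(W)\ge\frac{n(W)}{2^{e(W)}}\ge\frac{n(W)}{2^{e(Z)}}+\frac{n(W)}{2^{e(Z')}}\ge h(Z)+h(Z').$$

Equality holds throughout, so $n(W)=n(Z)$, which means $H(Z')\subseteq H(Z)\cup R$. Then $U(Z)\setminus R\subseteq U(Z')$, and $Z$ can be dropped from $\mathcal Z$. This contradiction proves the claim.

The set $R$ contains every peer of $U$ outside the disjoint sets $U(Z)$, $Z\in\mathcal Z$. Inside each of them it has as many peers as (9) allows. So no admissible subset of $U$ is larger. ∎

**Theorem 4**:

a) In the model of Section 2.1, the values $\tau(j)$, the schedule of Theorem 2 and an admissible set of maximum weight can be computed in polynomial time.

b) If peers may have upload bandwidth 0 as well as 1, it is NP-hard to decide whether a forwarding schedule can complete $R$ in three rounds, even for uncoded data.

*Proof:* See the appendix.

## 4 Numerical results

Take $K=10$, one complete source of bandwidth 1, and 63 peers. Suppose 7 peers hold pieces 1–4 and the other 56 are empty. If $R$ has $L$ peers, of which $L_0$ are empty, Theorem 2 gives

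$$T_R=\max\left\{5+\lceil\log_2(1+L)\rceil,\ \ 9+\lceil\log_2(1+L_0/8)\rceil\right\},$$

where the second term is omitted if $L_0=0$.

Equal service takes 12 rounds. The download limit and the total upload bandwidth each give a lower bound of only 10, and the rarest piece gives 6. The real bottleneck is that only 8 nodes have anything to upload at the start.

The table lists $M(s)$ for this distribution and two others. Peers that are not mentioned are empty.

| Deadline $s$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|
| No initial data | 0 | 0 | 0 | 0 | 1 | 3 | 7 | 15 | 31 | 63 |
| 28 peers hold piece 1 | 0 | 0 | 0 | 1 | 3 | 7 | 15 | 31 | 63 | 63 |
| 7 peers hold pieces 1–4 | 1 | 3 | 7 | 7 | 15 | 31 | 63 | 63 | 63 | 63 |

The last two rows have the same amount of initial data, so the amount alone determines neither the finish time nor the multiplicity.

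## 5 Conclusions

For peers that upload and download one packet per round, we determined the optimal equal service and differentiated service times from every initial state.

- The optimum is the largest of the elementary bounds in (3). One forwarding schedule attains it at all levels of progress.
- The peer sets that can meet a deadline form a matroid, so greedy admission to priority service is optimal.

Since every state is allowed, several priority classes can be served in turn, each optimally from the state left by its predecessors. We do not claim that the resulting vector of finish times is jointly optimal. That problem remains open, as does the exact optimum when equal peers can download faster than they upload.

## Appendix

This appendix proves Theorem 4.

**Part a).** The schedule of Theorem 2 makes at most $L$ transfers per round. So we may cap source bandwidths at $L$ before splitting the sources, which makes $N$ polynomial.

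1) *Computing $\tau(j)$.* Fix an integer $s\ge0$. Let $\varphi(k)=2^{k-1-s}$ for $k\ge1$ and $\varphi(k)=0$ for $k\le0$. By (3), $\tau(j)\le s$ if and only if

$$|A|-|A\cup R|\,\varphi\big(j-r(V\setminus A)\big)\ge0\quad\text{for all }v\in R,\ A\subseteq V\setminus\{v\}.$$

The function $j-r(V\setminus A)$ is nondecreasing and supermodular, and $\varphi$ is nondecreasing and convex on the integers. Their composition is therefore nondecreasing and supermodular. A product of nonnegative nondecreasing supermodular functions is supermodular, so the left side is submodular.

Thus $L$ submodular minimizations decide whether $\tau(j)\le s$, and only $s\le K+\log_2L$ need be tried. The same test implements the greedy scan of Theorem 3.

2) *Listing the short subspaces in a given round.* Let $Z$ be short, $v\in Y(Z)$, $d=\dim Z$ and $t=t(Z)$. If $t=1$, then $Z=X_v$ by (5).

If $t\ge2$, shortness gives $(2^{t-1}-1)h(Z)<L$, and so $h(Z)<\lambda:=2^{2-t}L$. Let $W$ minimize $h(W)+\lambda\dim W$ over all subspaces containing $X_v$, with $h(\mathbb F^K)=0$. We find $W$ by minimizing the submodular function $|V\setminus B|+\lambda\dim\sum_{w\in B}X_w$ over sets $B\ni v$. This computation depends only on $v$ and $d$.

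We have $W\subseteq Z$. Otherwise, replacing $W$ by $W\cap Z$ would lower the dimension and raise $h$ by less than $\lambda$. Put $k=d-\dim W$. The doubling condition, (5) and the minimality of $W$ give

$$\lambda2^{k-2}=L\,2^{k-t}\le h(W)\le h(Z)+\lambda k<\lambda(k+1).$$

Hence $k\le4$. By Lemma 2c, $Z$ is the sum of $W$ and at most four spaces $X_w$. So all short subspaces lie among $L+LKN^4$ candidates, each of which can be tested directly.

3) *Constructing the round.* The function $q$ of Lemma 5 is now an explicit list. Its minimum cover size equals the optimum of the fractional covering program, because that optimum lies between the two equal quantities in the Covering Theorem.

For an arc $e$, let $\chi_e(A,B)$ be 1 if $e$ goes from $A$ to $B$, and 0 otherwise. This function satisfies (2) with the inequality reversed, so $\max\{q-\chi_e,0\}$ again satisfies the hypothesis of the Covering Theorem. We can therefore use linear programming to find an arc that lowers the minimum cover size by one, and repeat. This yields $\sigma$.

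The packets are then chosen as in Lemma 3. Every critical subspace there has $f(Z)=h'(Z)>h(Z)$, so it is short and appears on our list.

**Part b).** We adapt the reduction from three-dimensional matching used for scheduling by Lenstra et al. [19]. An instance is a set of triples in $E_1\times E_2\times E_3$, where the three sets are disjoint and of equal size. We may assume that each $x\in E_1$ lies in $k_x\ge1$ triples.

Every peer of $R$ will have bandwidth 0 and lack exactly one piece. The *demand* of a piece is the number of peers of $R$ that lack it. Create one piece of demand 2 for each triple, and the following sources of bandwidth 1.

- Each $x\in E_2\cup E_3$ has one source. It holds the pieces of the triples containing $x$, and two private pieces of demands 2 and 1.
- Each $x\in E_1$ has $k_x-1$ sources. Each holds the pieces of the triples containing $x$, and two private pieces of demand 1.

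A private piece is held by no other source. Finally, add one empty peer of bandwidth 1, outside $R$, for each source.

The uploads of a source in rounds 1, 2 and 3 lead to at most 2, 1 and 1 deliveries to $R$ by the end of round 3. All sources can attain these values at once, each sending its first upload through its own empty peer. So a schedule exists exactly when each source can assign the three values $2,1,1$ to pieces it holds so that all demands are met.

Suppose such an assignment exists. After its private pieces are served, a source of the first kind has value at most 1 left, and a source of the second kind has at most one upload left. For each $x\in E_1$, some triple containing $x$ therefore gets nothing from the $k_x-1$ sources of $x$. That triple must use up both of its sources of the first kind. The triples obtained in this way are disjoint and form a perfect matching.

Conversely, given a perfect matching, serve its triples from the sources of the first kind. Serve every other triple with the value 2 of one source of the second kind. The remaining values meet the private demands. ∎

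## References

[1] J. Zhang, Y. Wang, W. Xing, D. Lu, Extended equal service and differentiated service models for peer-to-peer file sharing, arXiv:1203.6753, 2012.

[2] E. J. Cockayne, A. G. Thomason, Optimal multi-message broadcasting in complete graphs, Utilitas Mathematica 18 (1980).

[3] A. M. Farley, Broadcast time in communication networks, SIAM Journal on Applied Mathematics 39 (1980).

[4] O.-H. Kwon, K.-Y. Chwa, Multiple message broadcasting in communication networks, Networks 26 (1995).

[5] A. Bar-Noy, S. Kipnis, B. Schieber, Optimal multiple message broadcasting in telephone-like communication systems, Discrete Applied Mathematics 100 (2000).

[6] J. Mundinger, R. Weber, G. Weiss, Optimal scheduling of peer-to-peer file dissemination, Journal of Scheduling 11 (2008) 105–120.

[7] J. S. K. Chan, V. O. K. Li, K.-S. Lui, Performance comparison of scheduling algorithms for peer-to-peer collaborative file distribution, IEEE Journal on Selected Areas in Communications 25 (2007) 146–154.

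[8] S. Khuller, Y.-A. Kim, Y.-C. Wan, On generalized gossiping and broadcasting, Journal of Algorithms 59 (2006).

[9] S. Khuller, Y.-A. Kim, A. Malekian, Improved approximation algorithms for data migration, Algorithmica 63 (2012).

[10] R. Kumar, K. W. Ross, Optimal peer-assisted file distribution: single and multi-class problems, 2006.

[11] M. Mehyar, W. Gu, S. H. Low, M. Effros, T. Ho, Optimal strategies for efficient peer-to-peer file sharing, Proc. IEEE ICASSP, 2007.

[12] R. Yang, A theory of collective communications, arXiv:2612.45381.

[13] G. Emdin, R. Guerraoui, A. Paramonov, On the completion time of broadcast, arXiv:2611.37489.

[14] A. Frank, T. Jordán, Minimal edge-coverings of pairs of sets, Journal of Combinatorial Theory, Series B 65 (1995) 73–110.

[15] K. Bérczi, A. Frank, Supermodularity in unweighted graph optimization I: branchings and matchings, arXiv:1608.05722.

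[16] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[17] R. Rado, Note on the transfinite case of Hall's theorem on representatives, Journal of the London Mathematical Society 42 (1967).

[18] L. Lovász, Combinatorial Problems and Exercises, North-Holland, 1979.

[19] J. K. Lenstra, D. B. Shmoys, É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Mathematical Programming 46 (1990).
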